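# How Few Bits Does Compressed Distributed Gradient Descent Need? Communication Bounds at Constant Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplified-differential compression (ADC-DGD) runs distributed gradient descent (DGD) on estimates whose error at iteration $k$ is $O(k^{-\gamma})$, with $\gamma>1/2$. Every node transmits in every iteration. We ask how much of this communication is needed to keep the same update rule and the same estimation accuracy. We consider the worst case over $T$ iterations, for a fixed network, a constant step-size below an explicit threshold, and smooth objectives with bounded initial gap in dimension $P\ge2$. We obtain three results. i) Up to logarithmic factors, the optimal cost is $PT^{\min\{\gamma,1\}}$ bits for convex objectives and $PT$ bits without convexity. The lower bounds hold for all interactive randomized protocols. ii) If nodes evaluate gradients only at their own iterates and estimates, the optimal number of transmissions for convex objectives is $\Theta(T^{\min\{(1+2\gamma)/3,1\}})$. This lower bound assumes $P\ge T^4$. iii) Unbiased estimates require $\Omega(PT^{\min\{(1+2\gamma)/3,1\}})$ bits for convex objectives, so unbiasedness has a polynomial price when $\gamma<1$. We do not know whether this last bound is tight for $\gamma<1$.

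## I. Introduction

In network consensus optimization, nodes minimize a sum of private functions by exchanging messages with their neighbors. The basic method is distributed gradient descent (DGD) [2], in which each node averages its neighbors' states and takes a local gradient step. On slow links, sending those states is the dominant cost.

Zhang, Liu, Zhu and Bentley [1] reduce this cost with ADC-DGD. A node multiplies the change in its state by $k^\gamma$ and sends the result through an unbiased compressor. Its neighbors then hold an estimate with error $O(k^{-\gamma})$, which suffices for convergence when $\gamma>1/2$. The authors describe $\gamma\in(1/2,1]$ as a range in which communication can be traded for speed. Their analysis measures communication by the magnitude of the transmitted values, and gives no lower bound. This leaves three questions: *i) How many bits must any scheme send to keep the estimates this accurate? ii) Can a scheme that sees only the running iterates stay silent most of the time? iii) Does unbiasedness cost anything?*

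We study these questions for a fixed network, a constant step-size, and smooth objectives with bounded initial gap (Assumption 1).

- For convex objectives in any dimension $P\ge2$, the worst-case cost of $T$ iterations is $\tilde\Theta(PT^{\min\{\gamma,1\}})$ bits. Thus ADC-DGD can be improved by a polynomial factor exactly when $\gamma<1$. Without convexity, ADC-DGD with randomized rounding is optimal up to a logarithm for every $\gamma>1/2$.

- The scheme that attains this bound evaluates gradients ahead of the iterates. Without look-ahead, and for $1/2<\gamma<1$, an event-triggered scheme makes $O(T^{(1+2\gamma)/3})$ transmissions on convex problems. In dimension $P\ge T^4$, no scheme without look-ahead does better, even with arbitrarily long messages.

- For $1/2<\gamma<1$ and $P\ge2$, unbiased schemes need $\Omega(PT^{(1+2\gamma)/3})$ bits on convex problems, even with look-ahead. Hence no choice of compressor or entropy code makes ADC-DGD optimal in this range.

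These are bounds on the cost of *running DGD*. They are not lower bounds for optimization by other methods.

Section II reviews earlier work and Section III sets up the model. Section IV presents the schemes, the theorems and the structure of the proofs. Section V concludes, and the appendices complete the proofs.

## II. Related Work

*1) Differential compression:* Differential coding has been combined with decentralized gradient methods under absolute and relative error models [1], [4]–[6]. Finite-bit schemes with linear convergence are given in [7], [8], and [8] proves a converse for the contraction factor at a given bit rate. These methods transmit in every iteration. Our convex schemes use a polynomially vanishing number of bits per coordinate and iteration.

*2) Event-triggered communication:* Lazy and event-triggered methods reuse the last transmitted value until it becomes too inaccurate [9]–[11]. Liu, Li and Shi [10] ask, for their method, how communication depends on the triggering threshold. We answer the analogous question for DGD with polynomial thresholds, optimizing over all triggering rules. Triggering on the error of a linear predictor is an old idea in sensor networks [12]. What we add is a slope update with a worst-case guarantee inside the DGD loop, and a matching lower bound.

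*3) Lower bounds:* Known bounds concern the cost of solving an optimization problem [13]–[16] or of compressing one vector [17]. To our knowledge, they do not determine the cost of keeping the estimates accurate along a run. The distinction matters: on convex problems, an accelerated method reaches squared gradient norm $O(1/T)$ in $O(\sqrt T)$ steps without following DGD [18].

*4) Techniques:* Hiding bits in smooth bumps and applying Fano's inequality is standard in statistics [19]. Hiding random directions is standard in oracle complexity [20]. Our upper bounds use a Fenchel gap, as in the Brezis–Ekeland principle [21], and Minty's parametrization of a monotone graph [22].

## III. Compressed DGD and Its Communication Cost

### A. The Model

Fix a connected network of $N\ge2$ nodes. Its consensus matrix $\mathbf W$ is symmetric and doubly stochastic, with smallest eigenvalue $\lambda_N>-1$. Node $i$ holds $f_i:\mathbb R^P\to\mathbb R$. For a step-size $\alpha$, write $h_i=\alpha f_i$, $\mathbf h(\mathbf x)=\sum_ih_i(x_i)$ and $\mathbf Z=\mathbf W\otimes\mathbf I_P$.

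**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $\sum_i(h_i(0)-\inf h_i)\le\Delta$, and $0<\alpha L<\min\{1,1+\lambda_N\}$.

An *instance* is a tuple $(f_i)$ satisfying Assumption 1. It is *convex* if every $f_i$ is convex. The step-size condition is that of [1], together with $\alpha L<1$.

As in [1], [3], we use the function
$$F(\mathbf x)=\tfrac12\mathbf x^\top(\mathbf I-\mathbf Z)\mathbf x+\mathbf h(\mathbf x).$$
Its gradient is $\ell$-Lipschitz with $\ell=1-\lambda_N+\alpha L<2$, and $F(0)-\inf F\le\Delta$. Put $c_0=1-\ell/2$. Node $i$ can compute the block $\nabla_iF(\mathbf x)$ from its own and its neighbors' blocks of $\mathbf x$.

Compressed DGD starts from $\mathbf x^0=\tilde{\mathbf x}^0=0$ and iterates
$$\mathbf x^{k+1}=\mathbf Z\tilde{\mathbf x}^k-\nabla\mathbf h(\mathbf x^k)=\mathbf x^k-\nabla F(\mathbf x^k)+\mathbf Z\xi^k,\qquad \xi^k=\tilde{\mathbf x}^k-\mathbf x^k.\tag{1}$$

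**Definition 1.** A *scheme* is a protocol by which each node $j$ and its neighbors agree on the estimates $\tilde x_{j,k}$. It may be interactive, use shared randomness, and know $T$. It is *$\gamma$-accurate* on an instance if
$$\mathbb E\|\xi^k\|^2\le\sigma^2k^{-2\gamma},\qquad1\le k\le T.$$
Its *load* is the length in bits of a prefix-free record of all messages. The record includes senders, receivers and times whenever these depend on the objectives.

**Definition 2.** A scheme is *unbiased* if $\mathbb E[\xi^k\mid\tilde{\mathbf x}^0,\dots,\tilde{\mathbf x}^{k-1}]=0$ on each instance. It is *causal* if, during the iteration $k$ that produces $\tilde{\mathbf x}^k$, node $i$ knows $f_i$ only through the gradients at $x_{i,t}$ and $\tilde x_{i,t}$ for $t<k$. A *transmission* of a node is an iteration in which it sends anything.

ADC-DGD is causal, unbiased and $\gamma$-accurate, with $\sigma^2$ equal to $NP$ times the compressor's variance bound per coordinate.

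Throughout, $\gamma>1/2$. The constants $c,C,T_0$ and all asymptotic notation depend only on $\mathbf W$, $\alpha L$, $\gamma$ and $\Delta/\sigma^2$, and not otherwise on $P$ or $T$. A tilde hides powers of $\log T$. By rescaling, we take $\sigma=1$.

### B. Holding the Last Value Saves Almost Nothing: A Motivating Example

Let $P=1$ and $h_i(u)=(u-R)^2/(2T)$ for all $i$, with $R=\sqrt{\Delta T/N}$. Exact DGD moves every node along
$$\bar u_k=R\bigl(1-(1-1/T)^k\bigr).\tag{2}$$
Each of the first $T$ steps has length between $R/(4T)$ and $R/T$. This is of order $T^{-1/2}$, far above the tolerance $T^{-\gamma}$.

Consequently, a $\gamma$-accurate scheme that keeps a silent node's estimate constant makes $T-o(T)$ transmissions per node in expectation (Appendix A). Yet the path (2) is easy to predict. The real question is how unpredictable a convex objective can make it.

## IV. Optimal Communication for Compressed DGD

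### A. Two Schemes

Let $1/2<\gamma<1$. Both schemes build a sequence $\mathbf z^k$, starting from $\mathbf z^0=0$, and use $\tilde{\mathbf x}^k=\mathbf z^k$ in (1). For $K=1,2,4,\dots$, *epoch $K$* consists of the $K$ steps $k\to k+1$ with $K-1\le k\le2K-2$. Below, $c>0$ is a sufficiently small constant.

In the first scheme, neighbors extrapolate along a public slope $p_i$, which approximates a private moving average $q_i$ of gradients.

---

**Algorithm 1: Slope-Triggered DGD.**

In epoch $K$, let $\eta=cK^{-\gamma}$, $\beta=\frac{c_0}{16}K^{-2(1-\gamma)/3}$ and $\theta=\beta^2$.

**Initialization:** Set $z_i=0$ and $q_i=g_i=\nabla_iF(0)$.

**Main loop, at node $i$:**

1. Let $r_i=g_i-q_i$. Set $s_i=r_i$ if $\|r_i\|>\eta$, and $s_i=0$ otherwise.
2. Transmit if the step opens an epoch, if $s_i\ne0$, or if $\|q_i-p_i\|>\beta\eta/2$. The message consists of roundings $p_i$ of $q_i$ and $\hat s_i$ of $s_i$, each with error at most $\beta\eta/4$. Otherwise keep $p_i$ and set $\hat s_i=0$.
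3. Node $i$ and its neighbors set $z_i\leftarrow z_i-p_i-\hat s_i$.
4. Set $g_i\leftarrow\nabla_iF(\mathbf z)$ and $q_i\leftarrow(1-\theta)q_i+\theta g_i$.

---

The second scheme plans a piecewise linear path ahead of time. It uses the proximal map $J_\tau v=\arg\min_y\{F(y)+\|y-v\|^2/(2\tau)\}$, which the network evaluates by an accelerated method.

---

**Algorithm 2: Look-Ahead DGD.**

In epoch $K$, let $\eta=cK^{-\gamma}/\log_2(2K)$. Repeat the following *phase*, where $x$ is the last point produced and $K'$ steps of the epoch remain.

1. Let $D(m)=\|\nabla F(x)\|^2-\|\nabla F(J_mx)\|^2$. Find $m\in(0,K']$ such that $D(m)\le4\eta^2$, and either $m=K'$ or $D(m)\ge\eta^2$.
2. Start from the linear path $y(t)$, $0\le t\le m$, from $x$ to $J_mx$. For a linear piece with endpoints $y_\pm$ and gradients $g_\pm=\nabla F(y_\pm)$, let $\bar y,\bar g$ be their averages and let $E=\langle g_+-g_-,y_+-y_-\rangle$. Choose $\tau$ with $|\tau-E/\eta^2|\le1/2$. If $\tau>2$, move the piece's midpoint to $J_\tau(\bar y+\tau\bar g)$ and treat both halves in the same way.
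3. Continue the path with velocity $-\nabla F(J_mx)$ until time $\lceil m\rceil$. Append $y(1),\dots,y(\lceil m\rceil)$ to the sequence $\mathbf z$.

---

### B. Main Results

**Theorem 1 (Lower Bounds on Bits).** *Let $\gamma>1/2$, $P\ge2$ and $T\ge T_0$.*

*(a) A scheme that is $\gamma$-accurate on all convex instances has expected load at least $cPT^{\min\{\gamma,1\}}$ on one of them.*

*(b) If it is also unbiased, the bound improves to $cPT^{\min\{(1+2\gamma)/3,1\}}$.*

*(c) A scheme that is $\gamma$-accurate on all instances has expected load at least $cPT$ on one of them.*

**Remark 1.** The nodes may know their own functions completely and have unlimited computing power. The hard instances depend on $T$. They grow quadratically at infinity, so they also satisfy Assumptions 1 and 2 of [1].

**Theorem 2 (Lower Bound for Causal Schemes).** *Let $\gamma>1/2$, $T\ge T_0$ and $P\ge T^4$. Let a causal scheme be $\gamma$-accurate on all convex instances. On one of them, node 1 makes at least $cT^{\min\{(1+2\gamma)/3,1\}}$ transmissions in expectation, however long its messages are.*

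**Theorem 3 (Upper Bounds).** *Let $P\ge1$ and $T\ge2$. In (a) and (b), assume that the instance is convex and $1/2<\gamma<1$.*

*(a) Algorithm 1 is causal and $\gamma$-accurate. It makes $O(T^{(1+2\gamma)/3})$ transmissions of $O(P\log T)$ bits each.*

*(b) Algorithm 2, run at a precision chosen from $T$, is $\gamma$-accurate and has load $\tilde O(PT^\gamma)$.*

*(c) On every instance and for every $\gamma>1/2$, ADC-DGD with randomized rounding and a variable-length integer code is $\gamma$-accurate with load $O(PT\log T)$.*

**Remark 2.** In Theorem 3 the bound $\|\xi^k\|\le k^{-\gamma}$ holds surely. The lower bounds need it only in mean square.

### C. Proofs of the Main Theorems

*Step 1): Accuracy implies descent.* We begin with the usual estimate for inexact gradient steps.

**Lemma 1.** *If $\mathbf z^0=0$ and $\mathbf z^{k+1}=\mathbf z^k-\nabla F(\mathbf z^k)+\mathbf e^k$, then for every $t$,*
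$$F(\mathbf z^t)+\frac{c_0}2\sum_{k<t}\|\nabla F(\mathbf z^k)\|^2\le F(0)+\frac2{c_0}\sum_{k<t}\|\mathbf e^k\|^2.$$

*Proof.* Let $g=\nabla F(\mathbf z^k)$. By smoothness, one step changes $F$ by at most $-c_0\|g\|^2+(1-\ell)\langle g,\mathbf e^k\rangle+\frac\ell2\|\mathbf e^k\|^2$. Apply Young's inequality and sum. ∎

By (1), every $\gamma$-accurate scheme therefore has $\min_{k<T}\mathbb E\|\nabla F(\mathbf x^k)\|^2=O(1/T)$. Dropping unbiasedness does not lose this guarantee.

*Step 2): Small residuals imply accuracy.*

**Lemma 2.** *There is $c_1>0$ such that, if $\|\mathbf e^k\|\le c_1(k+1)^{-\gamma}$ in Lemma 1, then the choice $\tilde{\mathbf x}^k=\mathbf z^k$ gives $\|\xi^k\|\le k^{-\gamma}$.*

*Proof.* We have $\xi^{k+1}=\mathbf e^k+\nabla\mathbf h(\mathbf x^k)-\nabla\mathbf h(\mathbf z^k)$, so $\|\xi^{k+1}\|\le\|\mathbf e^k\|+\alpha L\|\xi^k\|$. Since $k/t\le k-t+1$ for $1\le t\le k$,
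$$\|\xi^k\|\le c_1\sum_{t=1}^k(\alpha L)^{k-t}t^{-\gamma}\le c_1k^{-\gamma}\sum_{j\ge0}(\alpha L)^j(j+1)^\gamma.$$
The last series converges. ∎

A vector of norm at most $A$, rounded to a grid of spacing $\varepsilon/\sqrt P$, can be sent in $O(P\log(2+A/\varepsilon))$ bits. To see this, give each integer a code of logarithmic length and use concavity of the logarithm.

This proves Theorem 3(c). Randomized rounding with spacing $k^{-\gamma}/\sqrt{NP}$ gives $\|\xi^k\|\le k^{-\gamma}$, and Lemma 1 bounds the differentials by a constant.

*Step 3): The path (2) is a clock that no accurate scheme can avoid.* Fix $R>0$ and an integer $1\le b\le T/72$. Put
$$\Lambda=\frac{12bR}T,\qquad M=\Bigl\lfloor\frac T{72b}\Bigr\rfloor,\qquad y_j=\frac R3+(j-1)\Lambda.$$
The $M$ *cells* $[y_j,y_{j+1}]$ lie in $[R/3,R/2]$. Let $I_j$ be the closed middle third of cell $j$.

For a real sequence $v_0=0,v_1,\dots,v_T$, define
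$$\operatorname{Dev}(v)=\sum_{k<T}\bigl|(v_{k+1}-v_k)-(\bar u_{k+1}-\bar u_k)\bigr|.$$
Consider the indices $T/4\le k<T$ with $v_k\in I_j$ and $\max_{t\le k}v_t\le\max I_j$. Let $\mathcal K_j$ consist of the first $b$ of them, or all of them if there are fewer. The sets $\mathcal K_j$ are disjoint. Call cell $j$ *full* if $|\mathcal K_j|=b$.

**Lemma 3.** *(a) Let $T\ge T_0$, $\mathbf u^0=0\in\mathbb R^N$ and $\mathbf u^{k+1}=\mathbf W\mathbf u^k-(\mathbf u^k-R\mathbf 1)/T+\zeta^k$. Then each coordinate sequence has $\operatorname{Dev}\le C\sum_{k<T}\|\zeta^k\|$.*

*(b) For any $v$, the fraction of cells that are not full is at most $72\operatorname{Dev}(v)/R$.*

The proof is in Appendix A.

*Step 4): Proving Theorems 1 and 2.* We hide information in each cell, in directions transverse to the clock. For Theorem 1, each cell carries a small ripple whose signs can be partly decoded from the estimates. Convexity limits how short the cells can be (Appendix B). For Theorem 2, each cell contains a one-sided wall in a new random direction. A causal node learns that direction only on reaching the wall, and must then report it (Appendix C).

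*Step 5): Proving Theorem 3(a) and (b).* For Algorithm 1, corrections are paid for by a potential built from the Fenchel gap (Appendix D). For Algorithm 2, the two halves of a split piece have total $E$ at most half that of their parent. Every level of refinement therefore obeys the same cost bound (Appendix E).

### D. Understanding the Role of the Exponent $\gamma$

For $1/2<\gamma<1$, the worst-case costs are as follows.

| Objectives | Schemes | Cost |
|---|---|---|
| convex, $P\ge2$ | all | $\tilde\Theta(PT^\gamma)$ bits |
| convex, $P\ge T^4$ | causal | $\Theta(T^{(1+2\gamma)/3})$ transmissions |
| convex, $P\ge2$ | unbiased | $\Omega(PT^{(1+2\gamma)/3})$ bits |
| general, $P\ge2$ | all | $\tilde\Theta(PT)$ bits |

For $\gamma\ge1$, every exponent of $T$ in the table becomes one. In [1], $\gamma=1$ is the value at which a convergence bound stops improving. Here the same value is critical for a different reason: it is where no scheme can save a polynomial factor over ADC-DGD.

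## V. Conclusion

For a fixed network, a constant step-size and bounded initial gap, we found the worst-case bit cost of running DGD on $k^{-\gamma}$-accurate estimates, up to logarithms, in every dimension $P\ge2$. For causal schemes on high-dimensional convex problems, we found the number of transmissions up to a constant.

The unbiased case with $\gamma<1$ remains incomplete: we proved a polynomial separation from general schemes, but no matching upper bound. Diminishing step-sizes and the dependence on the network are also not treated.

## Appendix A: Proof for Lemma 3

(a) In an orthonormal eigenbasis of $\mathbf W$, each coordinate of $\mathbf u^k-\bar u_k\mathbf 1$ satisfies $d_{k+1}=\lambda d_k+\zeta_k$, with $d_0=0$ and $\lambda=\lambda_i-1/T$. Hence
$$\sum_k|d_{k+1}-d_k|\le\Bigl(1+\frac{1-\lambda}{1-|\lambda|}\Bigr)\sum_k|\zeta_k|.$$
The factor equals 2 when $\lambda\ge0$. Otherwise it is bounded for large $T$, because $\lambda_N>-1$. Sum over the $N$ eigenvectors.

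(b) We may assume $\operatorname{Dev}(v)<R/72$. Then $v_T>R/2$, and $v_{k+1}<R/3$ for $k<T/4$.

For $y\in I_j$, let $k$ be the first index with $v_{k+1}>y$. Thus $T/4\le k<T$, and $v_t\le y$ for all $t\le k$. Call $y$ *skipped* if $y>v_k+R/T$. The skipped points belonging to one $k$ have measure at most the $k$-th term of $\operatorname{Dev}(v)$. So all skipped points have measure at most $\operatorname{Dev}(v)$.

The interval $I_j$ has length $4bR/T$. Suppose at most half of it is skipped. After its lowest segment of length $R/T$ is removed, unskipped points of measure at least $bR/T$ remain. For each of them $v_k\in I_j$, and each $k$ accounts for measure at most $R/T$. So the cell is full.

Therefore at most $T\operatorname{Dev}(v)/(2bR)$ cells are not full. Finally, $M\ge T/(144b)$. ∎

In the example of Section III-B, part (a) shows that each node's estimates satisfy $\mathbb E\operatorname{Dev}(\tilde u)\le C\sum_{k\le T}k^{-\gamma}=o(R)$. Every iteration in which the estimate is held contributes at least $R/(4T)$. This proves the claim made there.

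## Appendix B: Proof for Theorem 1

**The instances.** Group the coordinates into $P'=\lfloor P/2\rfloor$ pairs $(u,w)$. Let $R=\sqrt{\Delta T/(NP')}$ and use the cells of Step 3.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[1/4,3/4]$. Let $\Phi\ge1$ bound $|\phi'|$ and $|\phi''|$. Put $\kappa=\alpha L/50$ and $\epsilon=\kappa/(6\Phi)$.

Every $h_i$ is a sum over the pairs of
$$Q(u,w)=\frac{(u-R)^2}{2T}+\frac\kappa2w^2.$$
A leftover coordinate receives $\kappa w^2/2$. At node 1 only, we add to each pair
$$\psi(u,w)=\epsilon H^2\sum_{j=1}^M\phi\Bigl(\frac{u-y_j}\Lambda\Bigr)\Bigl(B_{j,1}\sin\frac wH-B_{j,2}\cos\frac wH\Bigr).$$
The vectors $B_j\in\{\pm1\}^2$ are uniform, and independent across cells and pairs.

With a large constant $C_1$ to be fixed below, let
$$H=\frac{C_1T^{-\gamma}}{\sqrt{P'}}\ \text{ in (a) and (c)},\qquad H=\frac{C_1T^{-\gamma}}{\sqrt{P'b}}\ \text{ in (b)}.$$
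The ratio $\rho=H/\Lambda$ is then $C_2T^{1/2-\gamma}/b$ or $C_2T^{1/2-\gamma}/b^{3/2}$ respectively, where $C_2=C_1\sqrt{N/\Delta}/12$. Choose
$$b=\lceil C_2T^{1-\gamma}\rceil\ \text{ in (a)},\qquad b=\lceil(C_2T^{1-\gamma})^{2/3}\rceil\ \text{ in (b)},\qquad b=1\ \text{ in (c)}.$$
For large $T$ we have $b\le T/72$ and $\rho\le1$. In (a) and (b) we also have $\rho^2\le1/T$.

Differentiation gives $|\partial_w\psi|\le\sqrt2\epsilon H$ and $|\partial_u\psi|\le\kappa H\rho/4$. For any direction $d=(d_u,d_w)$,
$$|d^\top\nabla^2\psi\,d|\le\sqrt2\Phi\epsilon(\rho|d_u|+|d_w|)^2\le\frac\kappa2(\rho^2d_u^2+d_w^2).$$
So all $h_i$ are $\alpha L$-smooth for large $T$, and they are convex in (a) and (b). The initial gap is at most $\Delta/2+\sqrt2P'\epsilon H^2\le\Delta$.

In each case $P'M$ has the order claimed in the theorem. It remains to show that the expected load is at least $P'M/2$.

**What the messages reveal.** Let $\Pi$ be the record of messages, and let $\mathcal R$ be all the scheme's randomness. Every estimate is computed by some node other than node 1, and those nodes have fixed objectives. Hence $(\Pi,\mathcal R)$ determines all estimates.

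Fix a pair. Write $(u_k,w_k)$ for node 1's state in this pair and $(\tilde u_k,\tilde w_k)$ for its estimate. From the estimates one can compute, starting at zero,
$$(\hat u_{k+1},\hat w_{k+1})=\sum_i[\mathbf W]_{1i}(\tilde u_{i,k},\tilde w_{i,k})-\nabla Q(\hat u_k,\hat w_k).$$
Subtracting this from (1) gives
$$u_{k+1}-\hat u_{k+1}=-\frac{u_k-\hat u_k}T-\partial_u\psi(u_k,w_k),\qquad w_{k+1}-\hat w_{k+1}=-\kappa(w_k-\hat w_k)-\partial_w\psi(u_k,w_k).\tag{3}$$
Consequently,
$$|u_k-\hat u_k|\le\kappa H\rho/2\le\Lambda/12,\qquad|w_k-\hat w_k|\le2\epsilon H.\tag{4}$$

Define the sets $\mathcal K_j$ from $v=\hat u$. Let $\xi_u^k\in\mathbb R^N$ collect the errors in this pair's $u$-coordinate. Lemma 3(a) and (4) give
$$\operatorname{Dev}(\hat u)\le C\sum_{k<T}\|\xi_u^k\|+CTH.$$
By Cauchy–Schwarz, the average of $\mathbb E\|\xi_u^k\|$ over pairs is at most $k^{-\gamma}/\sqrt{P'}$. Since $\gamma>1/2$, the average of $\mathbb E\operatorname{Dev}(\hat u)$ is $o(R)$. By Lemma 3(b), the expected fraction of cells that are not full is $o(1)$.

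**Decoding a full cell.** Put
$$\mathbf n_k=\bigl(\cos(\hat w_k/H),\ \sin(\hat w_k/H)\bigr)^\top,\qquad\chi_k=\tilde w_k-w_k.$$
If $k\in\mathcal K_j$, then (4) places $u_k$ where the $j$-th bump equals one. By (3) and (4),
$$\Bigl|\frac{\hat w_{k+1}-\tilde w_{k+1}+\chi_{k+1}}{\epsilon H}-\langle B_j,\mathbf n_k\rangle\Bigr|\le2\kappa+3\epsilon<\frac14.\tag{5}$$
Define
$$S_j=\frac1b\sum_{k\in\mathcal K_j}\frac{\hat w_{k+1}-\tilde w_{k+1}}{\epsilon H}\,\mathbf n_k,\qquad A_j=\frac1b\sum_{k\in\mathcal K_j}\mathbf n_k\mathbf n_k^\top,\qquad\nu_j=\frac1b\sum_{k\in\mathcal K_j}\chi_{k+1}\mathbf n_k.$$

For a full cell, form the list of all $B\in\{\pm1\}^2$ with $\|S_j-A_jB\|<1/2$. The list is a function of $(\Pi,\mathcal R)$. By (5), it contains $B_j$ whenever $\|\nu_j\|\le\epsilon H/4$.

The matrix $A_j$ has trace one, so some diagonal entry is at least $1/2$. Two sign vectors that differ only in that position have images under $A_j$ at distance at least one. They cannot both be listed, so the list has at most two elements. Pad it to exactly two, and use an arbitrary two-element list for cells that are not full.

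For any scheme, Cauchy–Schwarz gives
$$\sum_j\mathbb E\|\nu_j\|^2\le\frac1b\sum_{T/4\le k<T}\mathbb E\chi_{k+1}^2.$$
For an unbiased scheme, condition on the instance. Both $\mathbf n_k$ and the event $k\in\mathcal K_j$ are determined by estimates preceding $\tilde{\mathbf x}^{k+1}$. The summands of $\nu_j$ are therefore orthogonal martingale differences, and the factor $1/b$ improves to $1/b^2$.

Averaged over cells and pairs, $\mathbb E\|\nu_j\|^2$ is thus at most $CT^{-2\gamma}/P'$ in general, and at most $CT^{-2\gamma}/(P'b)$ in (b). In every case this is $CH^2/C_1^2$, with $C$ independent of $C_1$. Take $C_1$ large and then $T$ large. By Markov's inequality, the average probability that a list misses $B_j$ is at most $1/10$.

**Counting information.** Let $\mathsf h$ be the binary entropy. If a list misses with probability $p$, then $B_j$ has entropy at most $1+\mathsf h(p)$ given $(\Pi,\mathcal R)$. Its unconditional entropy is 2. Independence of the $B_j$, subadditivity of entropy and concavity of $\mathsf h$ give
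$$\mathbb E|\Pi|\ge I(B;\Pi\mid\mathcal R)\ge P'M\bigl(1-\mathsf h(1/10)\bigr)\ge P'M/2,$$
where $B$ collects all the signs. Some fixed choice of signs has at least this expected load. ∎

## Appendix C: Proof for Theorem 2

**The instances.** Write $x=(u,w)\in\mathbb R\times\mathbb R^{P-1}$. Let $R=\sqrt{\Delta T/N}$ and $\kappa=\alpha L/50$. Use the cells of Step 3 with $b=\lceil C_3T^{2(1-\gamma)/3}\rceil$, and put $\mu=\epsilon/\sqrt M$. We will choose $\epsilon\in(0,1)$ small, then $C_3$ large, then $T$ large.

Draw a uniformly random orthonormal system $a_1,\dots,a_M$ in $\mathbb R^{P-1}$. Every node has $h_i=((u-R)^2+\|w\|^2)/(2T)$, except that node 1 adds the $M$ *walls*
$$\psi(u,w)=\frac\kappa2\sum_{j=1}^M\bigl[\mu(u-y_j-\Lambda/6)-\langle a_j,w\rangle\bigr]_+^2.$$
These functions are convex, with smoothness at most $1/T+\kappa(1+\epsilon^2)\le\alpha L$ and initial gap at most $\Delta/2$. Unindexed states below belong to node 1.

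**Most cells are full.** Since $F(\mathbf x)\ge\|\mathbf x-\mathbf 1\otimes(R,0)\|^2/(2T)$, Lemma 1 gives
$$\mathbb E\max_{k\le T}\|\mathbf x^k\|^2\le CT,\qquad\mathbb E\sum_{k<T}\|\nabla F(\mathbf x^k)\|^2\le C.\tag{6}$$
Summing the $w$-parts of the blocks of $\nabla F$ cancels the consensus term and leaves $\nabla_w\psi+\sum_iw_i/T$. Hence (6) implies
$$\mathbb E\sum_{k<T}\|\nabla_w\psi(u_k,w_k)\|\le C\sqrt T.$$
By Cauchy–Schwarz and orthonormality, $|\partial_u\psi|\le\epsilon\|\nabla_w\psi\|$.

Define the sets $\mathcal K_j$ from $v_k=\max\{u_k,\tilde u_k\}$. Since $|v_k-u_k|\le\|\xi^k\|$, Lemma 3(a) gives $\mathbb E\operatorname{Dev}(v)\le C\epsilon R+o(R)$. For small $\epsilon$ and large $T$, at most $M/8$ cells fail to be full in expectation.

**Silence hides a wall.** Let $\tau_j$ be the first $k$ with $v_k\ge y_j$, or $T$ if there is none. Call cell $j$ *silent* if node 1 does not transmit in iterations $\tau_j+1,\dots,\tau_{j+1}$. These ranges are disjoint. Put
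$$\iota=\kappa\mu\Lambda/48\ge c\epsilon b^{3/2}/T.$$
We claim that, on an event $\mathcal E$ of probability $1-o(1)$, every silent cell $j$ satisfies
$$|\langle a_j,\tilde w_{i,k}\rangle|\le\iota\qquad\text{for all }i\text{ and all }k\le\tau_{j+1}.\tag{7}$$

To see this, run the scheme with the same randomness but with wall $j$ deleted. For each $t\le T$, also consider that run with node 1 silenced after iteration $t$. Extend the other nodes' rules arbitrarily to histories that cannot otherwise occur. Collect the $w$-parts of node 1's iterates in the first run, and of all estimates computed by nodes $2,\dots,N$ in all these runs.

This gives $O(T^2)$ vectors, determined by the scheme's randomness and $(a_l)_{l\ne j}$. Given those data, $a_j$ is uniform on the unit sphere of a space of dimension $P-M$. By concentration on the sphere, each collected vector $z$ satisfies
$$\Pr\bigl(|\langle a_j,z\rangle|>T^{-7/4}\|z\|\bigr)\le2\exp\bigl(-(P-M)T^{-7/2}/2\bigr).$$

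Let $\mathcal E$ be the event that no such deviation occurs for any $j$, and that all actual iterates and estimates have norm at most $T^{2/3}$. By $P\ge T^4$, (6) and $\sum_k\mathbb E\|\xi^k\|^2\le C$, it has probability $1-o(1)$. On $\mathcal E$, a collected vector that also occurs in the actual run has inner product at most $T^{-13/12}\le\iota$ with $a_j$, in absolute value.

Now use induction on $k<\tau_j$. Suppose the actual run and the run without wall $j$ agree through iteration $k$. Both points queried by node 1 then have $u<y_j$ and $|\langle a_j,w\rangle|\le\iota<\mu\Lambda/6$. Wall $j$ contributes to neither gradient, so by causality the runs agree through iteration $k+1$.

The runs therefore agree through iteration $\tau_j$. If cell $j$ is silent, the estimates through iteration $\tau_{j+1}$ are those of the run silenced after $\tau_j$. This proves (7).

**Few full cells are silent.** On $\mathcal E$, let cell $j$ be silent and let $k\in\mathcal K_j$. Then $k+1\le\tau_{j+1}$ and $u_k\ge y_j+\Lambda/3-\|\xi^k\|$. By (7), the $j$-th bracket in $\psi(u_k,w_k)$ is at least $\mu\Lambda/6-\iota-2\|\xi^k\|$.

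Take the inner product of node 1's update (1) with $a_j$, and use (7) at times $k$ and $k+1$:
$$\iota+\|\xi^{k+1}\|\ \ge\ \langle a_j,w_{k+1}\rangle\ \ge\ \frac{\kappa\mu\Lambda}6-3\iota-3\|\xi^k\|.$$
Thus $\|\xi^{k+1}\|+3\|\xi^k\|\ge4\iota$.

A full silent cell supplies $b$ such indices, all at least $T/4$. The expected number of these cells on $\mathcal E$ is therefore at most
$$\frac{CT^{1-\gamma}}{\iota b}\le CM\,\frac{T^{1-\gamma}}{\epsilon b^{3/2}}\le\frac M8$$
when $C_3$ is large.

Hence at least $M/2$ cells are not silent in expectation, and each accounts for a distinct transmission. Finally, $M\asymp T^{\min\{(1+2\gamma)/3,1\}}$, and some fixed choice of directions attains the average. ∎

## Appendix D: Proof for Theorem 3(a)

**Accuracy.** Stack the nodes' variables. The triggering and rounding rules give
$$z^{k+1}=z^k-q^k-s^k+\omega^k,\qquad\|\omega_i^k\|\le\beta\eta/2.$$
The residual $\mathbf e^k=r^k-s^k+\omega^k$ has norm at most $2\sqrt N\eta$, so Lemma 2 applies when $c$ is small.

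By Lemma 1, $\sum_k\|g^k\|^2\le C$ over the whole run. In particular, all transmitted vectors are bounded, and each message has $O(P\log T)$ bits. The scheme is causal because $z^{k+1}$ uses gradients only at $z^0,\dots,z^k$.

**A potential.** Within epoch $K$, renumber time as $k=0,\dots,K$, and define $s^K$ with this epoch's threshold. Let $F^*$ be the convex conjugate of $F$, and put
$$\Gamma(z,q)=F(z)+F^*(q)-\langle q,z\rangle,\qquad\Gamma_k=\Gamma(z^k,q^k),\qquad V_k=\Gamma_k+\frac{\|q^k\|^2}{2\theta}.$$
These are finite because $q^k$ is a convex combination of gradients. The function $\Gamma(\cdot,q^k)$ is nonnegative, convex and $\ell$-smooth. Hence $\Gamma_k\ge\|r^k\|^2/(2\ell)\ge\|s^k\|^2/4$.

Let $d=g^{k+1}-q^k=r^{k+1}/(1-\theta)$ and $\Gamma'=\Gamma(z^{k+1},q^k)$. Smooth convexity gives the first inequality below. The second uses $\langle r^k,s^k\rangle=\|s^k\|^2$ and Young's inequality:
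$$\begin{aligned}\Gamma'-\Gamma_k&\le\langle d,z^{k+1}-z^k\rangle-\frac1{2\ell}\|d-r^k\|^2\\&\le-\langle d,q^k\rangle-c_0\|s^k\|^2+\langle d,\omega^k\rangle.\end{aligned}$$
Next, $\Gamma(z^{k+1},\cdot)$ is convex and vanishes at $g^{k+1}$. So $\Gamma_{k+1}\le(1-\theta)\Gamma'$, which implies $(1+\theta)\Gamma_{k+1}\le\Gamma'$. Also,
$$\frac{\|q^{k+1}\|^2-\|q^k\|^2}{2\theta}=\langle d,q^k\rangle+\frac\theta2\|d\|^2.$$

When these are added, the terms $\langle d,q^k\rangle$ cancel. We have $\langle d,\omega^k\rangle\le\frac\beta2\|d\|^2+N\beta\eta^2/8$ and $\|d\|^2\le2\|s^{k+1}\|^2+2N\eta^2$. Therefore
$$V_{k+1}+\theta\Gamma_{k+1}+c_0\|s^k\|^2\le V_k+2\beta\|s^{k+1}\|^2+3N\beta\eta^2.$$
Since $2\beta\le c_0/8$ and $2\beta\|s^K\|^2\le\Gamma_K/2$, summation gives, for $0\le t\le K$,
$$\frac12V_K+\theta\sum_{k=t+1}^K\Gamma_k+\frac{c_0}2\sum_{k=t}^{K-1}\|s^k\|^2\le V_t+3N\beta K\eta^2.\tag{8}$$

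**The potential at the start of an epoch.** Let $U^{(K)}=\theta V_0$ in epoch $K$. Taking $t=0$ in (8) gives $\theta\sum_{k=1}^K\Gamma_k\le V_0+3N\beta K\eta^2$. The inequality $\|q^k\|^2\le(1-\theta)\|q^{k-1}\|^2+\theta\|g^k\|^2$ gives $\sum_{k=1}^K\|q^k\|^2\le2V_0+C$.

Multiply (8) by $\theta$, average over $t=1,\dots,K$, and insert these two bounds:
$$\theta V_K\le C\Bigl(\frac{U^{(K)}}{\theta K}+\frac1K+\beta\eta^2+\beta^3K\eta^2\Bigr)\le CK^{-1/3}U^{(K)}+\frac CK.$$
Here we used $\theta K\ge cK^{1/3}$ and $\beta^3K^2\eta^2\asymp1$.

The next epoch has a smaller $\theta$, so $U^{(2K)}\le\theta V_K$. Also $U^{(1)}=\|\nabla F(0)\|^2/2\le\ell\Delta$. It follows that $KU^{(K)}$ is bounded. Thus $V_0\le C/(\theta K)\le C\beta K\eta^2$.

**Counting transmissions.** Each nonzero $s_i^k$ has norm above $\eta$. By (8) with $t=0$, there are $O(\beta K)$ of them in the epoch.

After a transmission, $\|q_i-p_i\|\le\beta\eta/4$. At a later step with $s_i^k=0$, we have $\|q_i^k-q_i^{k-1}\|\le2\beta^2\eta$. A transmission caused only by the slope test therefore comes at least $1/(8\beta)$ steps after the node's previous one.

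The epoch thus has $O(1+\beta K)=O(K^{(1+2\gamma)/3})$ transmissions. Sum over the epochs. ∎

## Appendix E: Proof for Theorem 3(b)

We first treat the proximal maps as exact, and then account for finite precision.

**One phase.** Let $g=\nabla F(x)$ and $g'=\nabla F(J_mx)$, so that $J_mx=x-mg'$. The initial piece has
$$0\le E=\frac m2\bigl(D(m)-\|g-g'\|^2\bigr).$$
Hence $\|g'\|\le\|g\|$, $\|g-g'\|\le2\eta$ and $E\le2m\eta^2$.

Consider a split. If the gradient at the new midpoint is $\bar g+d$, then the midpoint equals $\bar y-\tau d$. The two halves have
$$E_{1,2}=\Bigl\langle\frac{g_+-g_-}2\pm d,\ \frac{y_+-y_-}2\mp\tau d\Bigr\rangle\ge0,$$
and therefore
$$E_1+E_2=E/2-2\tau\|d\|^2.\tag{9}$$

By (9), a piece of duration $t$ always has $E\le2t\eta^2$. So the recursion has depth at most $\log_2(2K)$.

At a split, $E/(2\eta^2)\le\tau\le2E/\eta^2\le4t$, and (9) gives $\|d\|\le\eta$. The velocity of each half differs from its parent's by $2\tau\|d\|/t\le8\eta$. At depth $j$, all velocities are thus within $8j\eta$ of $-g'$, and all endpoint gradients are within $(2+j)\eta$ of $g'$.

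An unsplit piece has $E\le5\eta^2/2$. For $y$ on such a piece, cocoercivity and monotonicity along the segment give
$$\|\nabla F(y)-g_-\|^2\le\ell\langle\nabla F(y)-g_-,y-y_-\rangle\le\ell E\le5\eta^2.$$
Every integer $0\le t<\lceil m\rceil$ lies in $[0,m]$, so
$$\|y(t+1)-y(t)+\nabla F(y(t))\|\le C\eta\log_2(2K).$$
For small $c$, this is at most half the residual allowed by Lemma 2.

**The cost of a phase.** Charge $1+\sqrt\tau$ for an evaluation of $J_\tau$. By (9), $\sqrt{E_1}+\sqrt{E_2}\le\sqrt E$. The splits at any one depth therefore satisfy $\sum\sqrt\tau\le2\sqrt m$. Each has $\tau>2$, so their total charge is $O(\sqrt m)$.

To find $m$, try $1,2,4,\dots$, capped at $K'$, until $D$ exceeds $2\eta^2$. If it never does, take $m=K'$. Otherwise bisect the last interval, using $D(0)=0$ if the first trial already exceeds the threshold.

The identity $J_mx=J_{m'}(x-(m-m')\nabla F(J_mx))$ and nonexpansiveness give $\|J_mx-J_{m'}x\|\le|m-m'|\|g\|$. So $D$ is $2\ell\|g\|^2$-Lipschitz, and $\|g\|=O(1)$ as shown next. Hence $O(\log(2K))$ trials suffice, each with parameter at most $\max\{1,2m\}$. The total charge of the phase is $O(\sqrt{\lceil m\rceil}\log(2K))$.

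**The number of phases.** The last part of a phase is a gradient step of size less than one. Because $\ell<2$, it does not increase the gradient norm. Thus gradient norms at phase endpoints are nonincreasing.

Each phase decreases $F$ by at least $c_0\lceil m\rceil\|g'\|^2$. The gradient norm $G$ at the start of epoch $K\ge2$ therefore satisfies $G^2\le\Delta/(c_0(K-1))$. For $K=1$, $G^2\le2\ell\Delta$.

Every phase of an epoch except the last lowers the squared gradient norm by at least $\eta^2$. So the epoch has $n\le1+G^2/\eta^2$ phases, whose lengths $\lceil m\rceil$ sum to $K$. By Cauchy–Schwarz, its total charge is
$$\tilde O(\sqrt{nK})=\tilde O(\sqrt K+1/\eta)=\tilde O(K^\gamma).$$

**Finite precision.** We use the following consequence of [23, Proposition 4]. Let $\Psi$ be $L'$-smooth and $\mu'$-strongly convex, with minimum $\Psi_*$. If all gradient errors have norm at most $e$, then $t$ steps of Nesterov's method give
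$$\sqrt{\Psi(y_t)-\Psi_*}\le\bigl(1-\sqrt{\mu'/L'}\bigr)^{t/2}\sqrt{2(\Psi(y_0)-\Psi_*)}+te\sqrt{2/\mu'}.$$

The problem defining $J_\tau$ has condition number at most $1+\ell\tau$. One gradient of it needs one exchange of rounded blocks between neighbors. All points have norm $T^{O(1)}$, and all proximal parameters lie between $T^{-O(1)}$ and $4T$. Hence $J_\tau$ can be evaluated to accuracy $\varepsilon=\exp(-C\log^2T)$ with $\tilde O(P(1+\sqrt\tau))$ bits.

The scalars $D$ and $E$ are sums of local terms. The nodes add them along a spanning tree and broadcast the resulting rational choices of $m$ and $\tau$. This takes polylogarithmically many bits per evaluation.

Compare the computed points with the exact points defined by these same choices. Proximal steps and the closing gradient steps are nonexpansive, so errors at phase endpoints only add, over $O(T)$ phases. A midpoint operation multiplies existing errors by at most $1+\ell\tau=O(T)$, and the depth is $O(\log T)$. All errors are therefore at most $T^{O(\log T)}\varepsilon$.

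For large $C$, this is below any prescribed inverse power of $T$. By induction over the decisions, the slack in steps 1 and 2 of Algorithm 2 then makes each choice valid for the exact points. The computed residuals also stay within the bound of Lemma 2.

Each node sends its block of every breakpoint to its neighbors, who interpolate without further messages. Summing over the epochs gives load $\tilde O(PT^\gamma)$. ∎
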